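# A quadratic gap between cut points and independent pairs in numerical data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Numerical data are binarized by comparing their attributes with cut points. Boros, Hammer, Ibaraki and Kogan proved that, for positively oriented data with two attributes, the minimum number of cut points equals the maximum number of independent pairs of observations. We show that with $d$ attributes the largest possible ratio of these two numbers is $\Theta(d^2)$. The upper bound follows from Kaiser's theorem on $d$-intervals. For the lower bound we construct positively oriented, linearly separable data in which any two positive and any two negative observations are separated by one cut point, while the whole set needs $(1/32-o(1))d^2$ cut points as $d\to\infty$. The construction also gives pairwise intersecting $d$-intervals with piercing number at least $(1/8-o(1))d^2$. This improves Matoušek's lower bound of order $d^2/\log^2 d$, and shows that Kaiser's theorem is tight up to a constant factor.

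*Keywords:* Data analysis; Binarization; Monotonicity; Minimax theorems; $d$-intervals; Transversals

## 1. Introduction

### 1.1. Cut points and independent pairs

The logical analysis of data uses Boolean functions to explain the difference between positive and negative observations. A numerical attribute enters such an explanation through *cut points*, each recording whether the attribute reaches a certain level. Boros, Hammer, Ibaraki and Kogan [3] studied how few cut points are enough.

Consider pairs consisting of one positive and one negative observation, and call two pairs *independent* if no cut point serves both. The largest number $\nu$ of pairwise independent pairs is a lower bound on the number of cut points. Theorem 16 of [3] states that this bound is attained if there are two attributes and the data are *positively oriented*, i.e., no negative observation dominates a positive one. The same paper states that minimizing the number of cut points for a positive extension is NP-hard with three attributes. The question considered here is how much of the minimax theorem survives with $d$ attributes.

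Later work on cut points has been largely algorithmic. Choosing them amounts to stabbing boxes by axis-parallel hyperplanes. For general boxes, linear programming gives a $d$-approximation [7], the integrality gap is $d$ [2], and no smaller constant factor is achievable in polynomial time unless P = NP [5]. Separating planar data is fixed-parameter tractable [10].

The comparison with $\nu$ belongs to the theory of *$d$-intervals*, which are unions of $d$ intervals, one on each of $d$ disjoint lines. Gyárfás and Lehel [8] showed that the number of points needed to pierce a family of $d$-intervals is bounded in terms of $d$ and the largest number $\nu$ of disjoint members. Tardos [14], for $d=2$, and Kaiser [9], in general, obtained the bound $(d^2-d)\nu$. For *homogeneous* $d$-intervals, which are unions of at most $d$ intervals of a single line, Kaiser's bound is $(d^2-d+1)\nu$.

The best lower bounds that we know of are due to Matoušek [11], who extended a construction of Sgall [13]. They have order $\nu d^2/\log^2 d$ for $d$-intervals, and $\nu d^2/\log d$ in the homogeneous case. We shall remove the logarithms, and we shall do so even for the special families that come from positively oriented data.

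### 1.2. Examples

Table 1 shows that the minimax equality fails with three attributes. Any two of the negative observations are separated from the positive one by a single cut point, so $\nu=1$. No cut point does this for all three.

Table 1. A data set with $\nu=1$ that needs two cut points

| Attributes | $A$ | $B$ | $C$ |
|---|---|---|---|
| $S^+$ | 1 | 1 | 1 |
| $S^-$ | 1 | 0 | 0 |
| | 0 | 1 | 0 |
| | 0 | 0 | 1 |

The source of a quadratic gap is easiest to see for homogeneous $d$-intervals. Let
$$a=\lfloor d/2\rfloor,\qquad b=d-a,\qquad m=(2a+1)b=\tfrac12 d(d+1).$$
Take $2a+1$ disjoint ranges of integers, numbered cyclically, each divided into $m$ cells of $b$ consecutive integers. A member of our family consists of some range $i$ with at most $b-1$ integers removed, together with one whole cell in each of the ranges $i+1,\dots,i+a$. It is a union of at most $d$ intervals.

Two members with the same $i$ clearly meet. If the values of $i$ differ, one member has a whole cell in the range of the other, and this cell cannot have been removed entirely. Hence the family is pairwise intersecting. On the other hand, given fewer than $m$ points, some range contains at most $b-1$ of them, and every range has a cell containing none. Some member therefore avoids all the points. The piercing number is at least $d(d+1)/2$, which is more than half of Kaiser's bound.

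Two obstacles prevent us from reading this family as a data set. First, a pair of observations defines only one interval on each attribute. Second, we cannot choose which pairs occur. Once positive and negative observations have been introduced for the intended pairs, all their other combinations are pairs too, and these must not be independent either.

### 1.3. Outline of the paper

Section 2 contains the definitions, the upper bound, and two auxiliary facts.

In Section 3 we overcome the first obstacle, and obtain pairwise intersecting $d$-intervals with piercing number at least $(1/8-o(1))d^2$. As in Sgall's work [13], a tournament decides which of two members is responsible for meeting the other. The intervals are distributed among the lines by a version of the moving-knife procedure of Dubins and Spanier [4].

In Section 4 we overcome the second obstacle and prove the main result, Theorem 10. It gives positively oriented, linearly separable data with $\nu=1$ that need $(1/32-o(1))d^2$ cut points, whatever class of extensions is allowed.

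Finally, Section 5 considers positively oriented data with at most $n$ observations. For large $d$, and for $\log n$ at least a sufficiently large multiple of $\log^2 d$, we determine the worst ratio up to a factor $O(\log d)$.

## 2. Definitions and preliminaries

### 2.1. Data sets and cut points

A *data set* $S=(S^+,S^-)$ consists of two disjoint, finite, nonempty subsets of $\mathbb R^d$. A *pair* is an element $(u,v)$ of $S^+\times S^-$. A *cut point* $(j,\alpha)$ defines an indicator variable, whose value at $w\in\mathbb R^d$ is 1 if $w_j\ge\alpha$ and 0 otherwise. The cut point *separates* $(u,v)$ if its values at $u$ and $v$ differ. It *positively separates* $(u,v)$ if $v_j<\alpha\le u_j$.

A set of cut points is *consistent* if every pair is separated by one of them. This is necessary for the binarized data to have an extension in any class of Boolean functions. A positive extension exists exactly when every pair is positively separated [3, Lemmas 1 and 2]. This can be achieved exactly when $S$ is *positively oriented*, i.e., no pair satisfies $u\le v$.

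Let $S$ be positively oriented. We denote by $\tau(S)$ the minimum size of a consistent set of cut points, and by $\tau^+(S)$ the minimum size of a set that positively separates every pair. Two pairs are *independent* if no cut point positively separates both, and $\nu(S)$ is the maximum number of pairwise independent pairs. Clearly,
$$\tau(S)\le\tau^+(S)\qquad\text{and}\qquad \nu(S)\le\tau^+(S).$$
The proof of [3, Theorem 16] gives $\tau^+(S)=\nu(S)$ for $d=2$.

One could instead require of independent pairs that no cut point separate both in either direction. This can only decrease $\nu$, so our lower bounds hold for that definition as well.

On integer data, the cut points $(j,\alpha)$ and $(j,\lceil\alpha\rceil)$ have the same effect. For such data we shall use only integer cut points.

### 2.2. Families of $d$-intervals

Fix $d$ disjoint copies of the real line. A *$d$-interval* is a union of $d$ nonempty closed bounded intervals, one on each line. The *piercing number* of a family is the minimum size of a set of points meeting every member. If all endpoints are integers, piercing points can be rounded down, and we may regard the intervals as sets of consecutive integers.

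**Theorem 1** (Tardos [14], Kaiser [9]). *Let $d\ge2$. A finite family of $d$-intervals with no $\nu+1$ pairwise disjoint members has piercing number at most $(d^2-d)\nu$.* □

**Corollary 2.** *Every positively oriented data set $S$ with $d\ge2$ attributes satisfies $\tau^+(S)\le(d^2-d)\nu(S)$.*

**Proof.** Replacing attribute values by their ranks, we may assume that they are integers. Associate with $(u,v)$ the intervals $[v_j+1,u_j]$, $j=1,\dots,d$. At least one of them is nonempty. Replace each empty one by a new point belonging to no other pair. Two of the resulting $d$-intervals are disjoint exactly when their pairs are independent.

Apply Theorem 1. A new point in the piercing set serves only one pair, and can be exchanged for a point of an original interval of that pair. The resulting points are the required cut points. □

### 2.3. Tournaments and linear orders

Let $q\equiv3\pmod4$ be a prime. For $a,b\in\mathbb Z_q$, write $a\to b$ if $b-a$ is a nonzero square. The element $-1$ is not a square, and the $(q-1)/2$ nonzero squares form a difference set in which every nonzero difference occurs $(q-3)/4$ times [12]. These classical facts give the following lemma.

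**Lemma 3.** *Let $a\ne b$. Then*

(i) *exactly one of $a\to b$ and $b\to a$ holds;*

(ii) *exactly $(q+1)/4$ elements $\xi$ satisfy $b\to\xi$ and $a\not\to\xi$;*

(iii) *exactly $(q+1)/4$ elements $\xi$ satisfy $\xi\to b$ and $\xi\not\to a$.* □

We say that a linear order *splits* two sets $P$ and $Q$ if $\min P\ge\max Q$ or $\min Q\ge\max P$. The next lemma is the usual random construction of scrambling permutations (cf. [6]).

**Lemma 4.** *On a set of $N\ge2$ elements there are $\lceil10\ln N\rceil$ linear orders with the following property. Any two nonempty subsets $P,Q$ with $|P|,|Q|\le2$ and $|P\cap Q|\le1$ are split by one of the orders.*

**Proof.** If $|P\cup Q|\le2$, every order splits $P$ and $Q$. If $|P\cup Q|=3$, at least 2 of the 6 orders of the union do so. If $|P\cup Q|=4$, then 8 of the 24 do. For independent random orders, the probability that some choice of $P,Q$ is never split is thus at most $N^4(2/3)^{10\ln N}<1$. □

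## 3. Intersecting families with large piercing number

### 3.1. Types, lines and members

The construction depends on a prime $q\equiv3\pmod 4$, an integer $m\ge2$, and two real numbers $\kappa\ge\rho>0$. The integer $m$ will be a lower bound on the piercing number. The parameter $\kappa$ controls the number of lines, and $\rho$ controls the number of members. Put
$$\theta=\frac{q+1}{4q}+\frac1{\sqrt q}<1,\qquad \lambda=q^{-1/4},\qquad h=\lceil2\log_q m\rceil,$$
and assume that
$$\kappa\rho\ge2\theta m. \tag{1}$$

Let $m_\ell=m\,q^{-(\ell-1)/2}$, so that $m_1=m$ and $m_{h+1}\le1$. For $\ell=1,\dots,h$, let $k_\ell$ be the least multiple of $(q+1)/4$ that is at least $\kappa\lambda^{\ell-1}+q$, and let $r_\ell=\lceil\rho\lambda^{\ell-1}\rceil+q$. Then
$$q<r_\ell\le k_\ell\qquad\text{and}\qquad (k_\ell-q)(r_\ell-q)\ge2\theta m_\ell. \tag{2}$$

A *type* is a word $c=(c_1,\dots,c_h)\in\mathbb Z_q^h$. There are $N=q^h<qm^2$ types. If $c$ and $c'$ first differ in position $\ell$, and $c_\ell\to c'_\ell$, we say that $c$ *leads* $c'$ *at level* $\ell$. Of two distinct types, exactly one leads the other.

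We use two kinds of lines.

- For each $\ell=1,\dots,h$ and $\xi\in\mathbb Z_q$ there is a *bundle* $L(\ell,\xi)$ of $4k_\ell/(q+1)$ lines, called lines of *level* $\ell$.
- There is one *sorting line* for each of the orders that Lemma 4 gives on the set of types.

A type $c$ *marks* all the sorting lines, and all the lines of the bundles $L(\ell,\xi)$ with $c_\ell\to\xi$.

On every line, divide the integers $0,\dots,Nm-1$ into $N$ *cells* of $m$ consecutive integers, and assign one cell to each type. On a sorting line the assignment follows the corresponding order. On the other lines it follows the lexicographic order, so that types with a common prefix have consecutive cells. A *point* is one of these integers on a specified line. The *type of a point* is the type of its cell.

Let $D$ be the number of lines, and let $r=r_1+\dots+r_h$. Summing geometric series, we obtain
$$D\le\frac{4\kappa}{1-\lambda}+O_q(\log m),\qquad r\le\frac{\rho}{1-\lambda}+O_q(\log m), \tag{3}$$
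where the implied constants depend only on $q$.

A *member of type $c$* is a $D$-interval, with endpoints in $\{0,\dots,Nm-1\}$, that satisfies the following conditions.

(a) On every line marked by $c$, its interval is the cell of $c$.

(b) For every type $c'$ led by $c$, it meets the cell of $c'$ on some line marked by $c'$.

(c) On all but at most $r$ lines, its interval is the cell of $c$.

Let $\mathcal F$ be the family of all members of all types.

**Lemma 5.** *The family $\mathcal F$ is pairwise intersecting, and $|\mathcal F|\le N(1+DN^2m^2)^r$.*

**Proof.** Members of the same type meet on the sorting lines. If $c$ leads $c'$, a member of type $c$ meets every member of type $c'$, by (b) for the former and (a) for the latter. By (c), a member is determined by its type and a list of $r$ entries, each of which is either blank or specifies a line and an interval on it. □

### 3.2. Avoiding a given set of points

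Fix a set $X$ of fewer than $m$ points. We shall find a member disjoint from $X$, choosing first its type and then its intervals.

A point of type $c'$ is said to *obstruct $c$ at level $\ell$* if $c$ leads $c'$ at level $\ell$, and the point lies on a line of level $\ell$ that is marked by $c'$ but not by $c$.

**Lemma 6.** *There is a type $c$ such that no point of $X$ has type $c$ and, for every $\ell$, fewer than $\theta m_\ell$ points of $X$ obstruct $c$ at level $\ell$.*

**Proof.** We choose the letters of $c$ in turn. Let $Y_\ell$ be the set of points of $X$ whose types begin with $c_1,\dots,c_{\ell-1}$. We maintain the inequality $|Y_\ell|<m_\ell$, which holds for $\ell=1$.

For $a\in\mathbb Z_q$, let $y_a$ count the points of $Y_\ell$ whose types have $\ell$th letter $a$. Let $z_a$ count the points of $X$ that would obstruct $c$ at level $\ell$ if we chose $c_\ell=a$. These points all belong to $Y_\ell$, and do not depend on the later letters of $c$.

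Consider a point of $Y_\ell$ on a line of $L(\ell,\xi)$, and let $b$ be the $\ell$th letter of its type. It is counted in $z_a$ exactly when
$$a\to b,\qquad b\to\xi,\qquad a\not\to\xi.$$
The second condition implies $b\ne\xi$. By Lemma 3(iii), the point is counted for at most $(q+1)/4$ values of $a$. Therefore
$$\frac1q\sum_{a\in\mathbb Z_q}\bigl(z_a+\sqrt q\,y_a\bigr)\le\Bigl(\frac{q+1}{4q}+\frac1{\sqrt q}\Bigr)|Y_\ell|<\theta m_\ell.$$

Choose $c_\ell=a$ with $z_a+\sqrt q\,y_a<\theta m_\ell$. Then $z_a<\theta m_\ell$, and
$$|Y_{\ell+1}|=y_a<m_\ell/\sqrt q=m_{\ell+1}.$$
At the end we have $|Y_{h+1}|<1$, so no point of $X$ has type $c$. □

**Lemma 7.** *Some member of $\mathcal F$ is disjoint from $X$. Hence the piercing number of $\mathcal F$ is at least $m$.*

**Proof.** Let $c$ be given by Lemma 6. For each level $\ell$ we shall place at most $r_\ell$ intervals on distinct lines of that level not marked by $c$. These intervals will avoid $X$, and will satisfy (b) for all the types that $c$ leads at level $\ell$. On all remaining lines we take the cell of $c$, which contains no point of $X$. This gives the required member.

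Fix $\ell$. The types led by $c$ at this level form $(q-1)/2$ *blocks*, one for each prefix $(c_1,\dots,c_{\ell-1},b)$ with $c_\ell\to b$. The cells of a block are consecutive, and occupy the same positions on all lines of level $\ell$. By Lemma 3(ii), exactly $k_\ell$ of these lines are marked by the types of the block and not by $c$. We call them the lines *available* to the block.

We treat the blocks one after another, each from left to right, placing one interval per step. At a given step, let $e$ be the first integer of the first cell of the current block that has not yet been met. The *candidates* are the available lines that have not been used at an earlier step, in this or any other block. There are two cases.

*Free step.* Some candidate has no point of $X$ in the block at a position greater than $e$. On this line we take the interval from $e+1$ to the end of the block. Since $m\ge2$, it meets all the remaining cells, and the block is finished.

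*Charged step.* Every candidate has such a point. Call the first such point on a candidate its *stop*. Choose a candidate whose stop has the largest position, say $y$. If $y>e+1$, take the interval $[e+1,y-1]$ on this line. If $y=e+1$, take a single point of the cell $[e,e+m-1]$ on this line that is not in $X$; one exists because $|X|<m$. We charge the stops of all the candidates to this step.

The interval of a charged step avoids $X$, and meets every cell from the one containing $e$ to the one containing $y-1$. Thus the next value of $e$ in this block, if there is one, is at least $y$. The points just charged have positions in $[e+1,y]$, so no point is charged twice. Moreover, every charged point obstructs $c$ at level $\ell$.

At step $i\le r_\ell$ there are at least $k_\ell-i+1\ge1$ candidates, so the step can be carried out. Suppose that $r_\ell$ steps do not finish all the blocks. Fewer than $q$ of these steps are free. By (2), the number of charged points is then at least
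$$\sum_{i=q+1}^{r_\ell}(k_\ell-i+1)=\frac{(r_\ell-q)(2k_\ell-q-r_\ell+1)}2\ge\frac{(r_\ell-q)(k_\ell-q)}2\ge\theta m_\ell.$$
This contradicts Lemma 6. □

**Theorem 8.** *For every $\varepsilon>0$ and all sufficiently large $d$, there is a finite, pairwise intersecting family of $d$-intervals with piercing number at least $(1/8-\varepsilon)d^2$.*

**Proof.** We may assume $\varepsilon<1/8$. Take $\kappa=\rho=\sqrt{2\theta m}$. By (3),
$$D\le\sqrt{\gamma_q m}+O_q(\log m),\qquad\text{where}\quad\gamma_q=\frac{32\,\theta}{(1-\lambda)^2}. \tag{4}$$
As $q$ tends to infinity through the primes congruent to 3 modulo 4, we have $\gamma_q\to8$. Fix $q$ with $\gamma_q(1/8-\varepsilon)<1$, and let $m=\lceil(1/8-\varepsilon)d^2\rceil$. Then $D\le d$ for large $d$, and Lemmas 5 and 7 apply.

On each of the $d-D$ missing lines, give every member a point of its own. This does not decrease the piercing number. □

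Taking $\nu$ disjoint translates of this family shows that, as $d\to\infty$, Theorem 1 is within a factor $8+o(1)$ of the truth for every $\nu$.

## 4. Data sets without independent pairs

### 4.1. From members to observations

We associate with $\mathcal F$ a data set having two attributes for each line. Let $B\in\mathcal F$ have the interval $[s_j(B),t_j(B)]$ on line $j$. Define $u(B),v(B)\in\mathbb Z^{2D}$ by
$$
\begin{aligned}
u_{2j-1}(B)&=t_j(B), &\qquad u_{2j}(B)&=1-s_j(B),\\
v_{2j-1}(B)&=s_j(B)-1, &\qquad v_{2j}(B)&=-t_j(B).
\end{aligned}
$$
Let $S(\mathcal F)$ have the positive observations $u(B)$ and the negative observations $v(B)$, for $B\in\mathcal F$. Since all the intervals are nonempty,
$$u_1+u_2>0>v_1+v_2\qquad\text{for all }u\in S^+,\ v\in S^-. \tag{5}$$
In particular, $S(\mathcal F)$ is linearly separable and positively oriented.

An integer $x$ on line $j$ gives a *forward* cut point $(2j-1,x)$ and a *backward* cut point $(2j,1-x)$. Every integer cut point arises in this way. Their effects are listed in Table 2.

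Table 2. The cut points associated with the integer $x$ on line $j$

| | Value 1 at $u(B)$ iff | Value 0 at $v(B)$ iff |
|---|---|---|
| Forward | $x\le t_j(B)$ | $x\ge s_j(B)$ |
| Backward | $x\ge s_j(B)$ | $x\le t_j(B)$ |

**Lemma 9.** *The data set $S=S(\mathcal F)$ satisfies $\tau(S)\ge m$ and $\nu(S)=1$.*

**Proof.** Every component of $u(B)$ exceeds the corresponding component of $v(B)$, so this pair can only be separated positively. By Table 2, a cut point associated with $x$ on line $j$ separates it exactly when $s_j(B)\le x\le t_j(B)$. A consistent set of cut points therefore yields a piercing set of $\mathcal F$ of no larger size. Lemma 7 gives $\tau(S)\ge m$.

To prove that $\nu(S)=1$, take members $B_1,B_2,B_3,B_4$, not necessarily distinct. We need a cut point with value 1 at $u(B_1)$ and $u(B_2)$, and value 0 at $v(B_3)$ and $v(B_4)$. Let $P$ be the set of types of $B_1,B_2$, and let $Q$ be the set of types of $B_3,B_4$.

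Suppose first that $|P\cap Q|\le1$. By Lemma 4, the order of some sorting line splits $P$ and $Q$. On this line the interval of each member is the cell of its type. If $\min P\ge\max Q$, choose $x$ in the cell of $\min P$ and take the forward cut point. If $\min Q\ge\max P$, choose $x$ in the cell of $\max P$ and take the backward cut point. In both cases Table 2 gives the four required values.

Otherwise $P=Q=\{c,c'\}$, where $c$ leads $c'$. After exchanging $B_1$ with $B_2$, or $B_3$ with $B_4$, if necessary, we may assume that $B_1,B_3$ have type $c$ and $B_2,B_4$ have type $c'$. By (b), $B_1$ contains a point $x$ of the cell of $c'$ on a line $j$ marked by $c'$. By (a), this point also belongs to $B_2$ and $B_4$. Hence both cut points associated with $x$ have the required values at $u(B_1)$, $u(B_2)$ and $v(B_4)$.

It remains to consider $v(B_3)$. If $x\ge s_j(B_3)$, the forward cut point has value 0 there. If not, then $x<s_j(B_3)\le t_j(B_3)$, and the backward cut point has value 0 there. □

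### 4.2. The ratio of cut points to independent pairs

We can now prove the main result.

**Theorem 10.** *For every $\varepsilon>0$ and all sufficiently large $d$, there is a positively oriented, linearly separable data set $S$ with $d$ attributes such that*
$$\nu(S)=1\qquad\text{and}\qquad\tau^+(S)\ge\tau(S)\ge\Bigl(\frac1{32}-\varepsilon\Bigr)d^2.$$
*Consequently, the supremum of $\tau^+(S)/\nu(S)$ over positively oriented data sets with $d$ attributes is $\Theta(d^2)$.*

**Proof.** We may assume $\varepsilon<1/32$. Fix $q$ with $4\gamma_q(1/32-\varepsilon)<1$. Let $m=\lceil(1/32-\varepsilon)d^2\rceil$ and $\kappa=\rho=\sqrt{2\theta m}$. By (4), we have $2D\le d$ for large $d$. Add $d-2D$ identically zero attributes to $S(\mathcal F)$, and apply (5) and Lemma 9. The last assertion follows with Corollary 2. □

Since Theorem 10 bounds the size of every consistent set of cut points, it applies to every class of extensions. The gap also persists when many independent pairs are allowed.

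**Corollary 11.** *For every $\varepsilon>0$, all sufficiently large $d$, and every integer $\nu\ge1$, there is a positively oriented, linearly separable data set $S$ with $d$ attributes such that $\nu(S)\le\nu$ and $\tau(S)\ge(1/96-\varepsilon)d^2\nu$.*

**Proof.** Let $g=\lceil\nu/3\rceil$. Take $g$ copies of the data set constructed for Theorem 10, translating the $i$th copy by $i(W,-W,W,-W,\dots)$. Choose $W$ so large that the copies occupy disjoint ranges in every attribute. Inequality (5) is preserved. A cut point can separate pairs within at most one copy, so $\tau(S)\ge g(1/32-\varepsilon)d^2$.

A family of independent pairs contains at most one pair within each copy. Place one cut point between each two consecutive copies on attribute 1, and likewise on attribute 2. These $2(g-1)$ cut points positively separate every pair whose observations lie in different copies. Hence $\nu(S)\le g+2(g-1)\le\nu$. □

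## 5. Data sets with few observations

The examples of Theorem 10 are large. We show in this section that this is unavoidable, and that smaller values of $\rho$ give nearly the worst ratio for smaller data sets. The upper bound uses Alon's counting argument for $d$-intervals [1]. Sgall [13] gives a similar estimate for labelled tournaments.

**Theorem 12.** (i) *Every positively oriented data set $S$ with $d$ attributes and at most $n$ observations satisfies $\tau^+(S)\le4d\,\nu(S)\ln n$.*

(ii) *There are absolute constants $c_0,C>0$ with the following property. If $d\ge C$ and $\ln n\ge C\ln^2d$, then some positively oriented, linearly separable data set $S$ with $d$ attributes and at most $n$ observations satisfies*
$$\nu(S)=1\qquad\text{and}\qquad\tau(S)\ge c_0\,d\,\min\Bigl\{d,\frac{\ln n}{\ln d}\Bigr\}.$$

**Proof.** (i) Assume that the data are integers, and write $\nu=\nu(S)$. For a pair $p=(u,v)$, let $K(p)$ consist of the $d$ cut points $(j,v_j+1)$. If a cut point on attribute $j$ positively separates both $p$ and $p'=(u',v')$, then so does $(j,\max\{v_j,v'_j\}+1)$. Thus, whenever $p$ and $p'$ are not independent, either $K(p)$ positively separates $p'$, or $K(p')$ positively separates $p$.

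Consider any $M$ pairs. By Turán's theorem, at least $M^2/\nu$ ordered choices of $p,p'$ among them are not independent, counting those with $p=p'$. Hence some $K(p)$ positively separates at least $M/(2\nu)$ of the pairs. Select these cut points, and repeat with the pairs not yet positively separated. After $t=\lfloor4\nu\ln n\rfloor$ rounds, the number of remaining pairs is at most
$$\tfrac14n^2e^{-t/(2\nu)}\le\tfrac14e^{1/2}<1.$$
Each round uses at most $d$ cut points, which proves (i).

(ii) Apply the construction with
$$q=3,\qquad\kappa=\frac d{40},\qquad\rho=\delta\min\Bigl\{d,\frac{\ln n}{\ln d}\Bigr\},\qquad m=\Bigl\lfloor\frac{\kappa\rho}2\Bigr\rfloor,$$
where $0<\delta\le1/40$ is a constant to be chosen. Then $\rho\le\kappa$, and (1) holds. If $C$ is large enough in terms of $\delta$, we also have $2\le m\le d^2$.

Since $4/(1-3^{-1/4})<17$, estimate (3) gives $2D\le34d/40+O(\log d)\le d$. By (3) and Lemma 5, the number of observations satisfies
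$$\ln(2|\mathcal F|)\le A(\rho+\ln d)\ln d$$
for an absolute constant $A$. Choosing $\delta\le1/(2A)$ and then $C\ge2A$ makes the right-hand side at most $\ln n$. After adding zero attributes, (5) and Lemma 9 give the assertion, because $m\ge\kappa\rho/4$. □

By part (i), a ratio of order $d^2$ requires $2^{\Omega(d)}$ observations, and by part (ii), $2^{O(d\log d)}$ observations suffice. We have not closed this gap, nor determined the best constant in Theorem 10, which lies between $1/32$ and $1$.
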